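\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}\quad}{\hfill$\blacksquare$\par\medskip}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ed}{E^{\diamond}}
\newcommand{\Cd}{C^{\diamond}}
\newcommand{\ck}{\omega_1^{\rm CK}}
\newcommand{\sg}{\sigma^1_1}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\bl}{\square}
\newcommand{\un}{\mathord{\bullet}}
\newcommand{\lst}{\mathord{\dagger}}
\renewcommand{\phi}{\varphi}

\title{The Depth of Eventual Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Halpern and Moses introduced eventual common knowledge to account for actions
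that everyone must perform, though not at the same time. They defined it as a
greatest fixed point, and observed that it can be stronger than all of its finite
approximations together. We determine how long the approximations can go on, for
two processors with perfect recall that follow a given computable deterministic
protocol in discrete time, and for a decidable fact. The maximum depends only on
the channel. Suppose there is a common clock and message delays range over a
decidable set with at least two elements. If this set is finite or allows loss,
the maximum is $\ck+1$, where $\ck$ is the first noncomputable ordinal. If every
message arrives but delays are unbounded, it is $\sg+1$, where $\sg$ is the least
$\Sigma^1_1$-reflecting ordinal. The latter bound also holds for a reliable
unordered channel with no clocks. Each maximum is attained by two finite automata
and a stable fact. Recognizing eventual common knowledge in these systems is
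$\Sigma^1_1$-complete in the first case, and complete for the complements of
$\Sigma^1_1$-inductive sets in the others. For each channel there is an instance
of eventually coordinated attack, with the communication protocol fixed, that has
a solution but no computable, or even hyperarithmetical, solution.

\section{Introduction}

Two processors that must act at the same instant need common knowledge, and common
knowledge is rarely available. Halpern and Moses \cite{HM} responded to this
difficulty by weakening the requirement. If it is enough that each processor act
sooner or later whenever the other does, then the relevant state of knowledge is
{\em eventual common knowledge}. It is the weakest of the variants in their
temporal hierarchy, and a single broadcast over a reliable asynchronous channel
produces it.

The weakening has a curious side effect. Common knowledge is the conjunction of
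``everyone knows'', ``everyone knows that everyone knows'', and so on. Eventual
common knowledge is not the conjunction of the corresponding statements about what
everyone will eventually know. Section~11 of \cite{HM} describes a run in which
all of these statements hold and eventual common knowledge fails, and Appendix~A
of that paper notes that the approximation of such a fixed point may have to be
continued through the ordinals. The matter is left there. How many levels of
eventual knowledge can an actual protocol have?

One might expect a small answer, at least when the processors are finite automata
and the channel does nothing worse than lose or delay messages. We show that
finite automata already reach the largest value that any computable protocol can
reach, and that this value is determined by the type of channel. Throughout, there
are two processors with perfect recall, time is discrete, protocols are
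deterministic, and facts are decidable. Let $D$ be a decidable set of at least two
possible delays, with $\infty$ standing for loss. The maximal number of levels is
as follows.
\begin{center}
\begin{tabular}{lc}
channel & levels\\ \hline
common clock, $D$ finite or $\infty\in D$ & $\ck+1$\\
common clock, $D$ infinite and $\infty\notin D$ & $\sg+1$\\
no clocks, all messages delivered, in any order & $\sg+1$
\end{tabular}
\end{center}
Here $\ck$ is the first noncomputable ordinal, and $\sg$ is the much larger
ordinal at which monotone $\Sigma^1_1$ inductive definitions close. Thus an
uncertainty of one round in delivery time is enough to separate all computable
levels. A channel that promises to deliver every message, without saying when,
goes further than one that promises nothing.

These levels matter for action. Fix the communication protocol, and ask only for a
rule telling each processor when to act. With a common clock, the best rule for
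simultaneous action is computable. For eventual coordination we give, for each of
the channels above, two finite automata and a situation in which some correct rule
acts but no hyperarithmetical correct rule does. In this sense the weaker form of
coordination is the harder one to carry out. We also determine the exact
complexity of recognizing eventual common knowledge. For the last two channels in
the table, we show that it cannot be expressed using knowledge, common knowledge,
$\epsilon$-common knowledge and the operators of linear temporal logic.

Transfinite levels of knowledge and belief have been studied in abstract models
\cite{Bar,Hei,Par}; our concern is with the levels that protocols generate. For
finite systems with perfect recall, model checking is undecidable for common
knowledge combined with temporal operators \cite{MS}, and hence for the epistemic
$\mu$-calculus \cite{BDE}. Janin \cite{Jan} showed that distributed games, in
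which the players make infinitely many moves, are highly undecidable and may lack
computable winning strategies. The work closest to ours is that of Berwanger and
van den Bogaard \cite{BB}. Their two players observe words correlated by a finite
automaton and make one simultaneous decision. Solvability is undecidable, but a
solvable instance always has a context-sensitive solution. We borrow their idea of
letting a chain of indistinguishable runs trace a computation. In symbolic
dynamics, Westrick \cite{Wes} showed that a related process, which alternates
transitive and topological closure, can take any computable ordinal number of
steps in two-dimensional shifts of finite type. We know of no earlier
determination of the number of levels, or of the complexity, of eventual common
knowledge.

Section~2 explains informally where the levels come from. Section~3 fixes the
model, and Section~4 proves the upper bounds and states the main theorem.
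Sections~5 and~6 develop the two parts of the construction, and Section~7 combines
them. Section~8 draws the consequences for coordinated attack, and Section~9
concludes. Two technical arguments are given in the appendices.

\section{How doubt spreads}

Two generals, $A$ and $B$, may attack only when a fact $\phi$ holds, and if one
attacks then the other must do so eventually. Think of everything that a general
observes during a run as an infinite word. In a run where $\phi$ never holds,
attack is ruled out. From there the prohibition spreads in two ways.

First, if attack is ruled out in a run where $A$ observes $x$, then it is ruled
out in every run where $A$ observes $x$, and so for every word that $B$ can
observe in such a run. The same is true with the generals exchanged. Second, if
attack is ruled out when a general observes any of the words $x_1,x_2,\ldots$, and
these agree with $x$ on longer and longer prefixes, then it is ruled out when he
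observes $x$. A decision to attack is made after a finite time, and at that time
some $x_n$ is still possible.

The example in \cite{HM} takes a single limit. The generals exchange
acknowledgements over a lossy link. The run in which only $k$ messages arrive is
ruled out after finitely many steps, and the run in which all of them arrive is
the limit of these. To go further, we need limit words that are linked to the
members of new convergent sequences, whose limits are linked to still other
sequences, and so on.

Two finite automata have little control over such a pattern, since it is the
messenger who decides what they observe. A second example in Section~11 of
\cite{HM} suggests a remedy. There, a processor that misses an expected message
falls silent, and the silence makes the failure eventual common knowledge. We use
this device to dispose of every run in which the messenger departs from a script.
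The remaining runs will spell out an arbitrary inductive definition.

\section{Generals and messengers}

Time ranges over $\N$, and messages come from a finite alphabet. We consider two
kinds of messenger.

A {\em clocked messenger} is given by a decidable set
$D\subseteq\N\cup\{\infty\}$ with at least two elements. In each round $t$, each
general sends a set of messages to the other. Every message is given a delay
$d\in D$, independently of the rest, and arrives in round $t+d$, or never if
$d=\infty$. A general's {\em history} at time $t$ lists the multisets of messages
that he received in rounds $0,\ldots,t-1$. In particular, he knows the time. The
set $\{0,\infty\}$ describes the messenger of the coordinated attack problem,
$\{0,1\}$ is the link of the R2--D2 example of \cite{HM}, and $\N$ is a reliable
channel with unbounded delays.

The {\em clockless messenger} delivers at most one message at each time step. He
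chooses the order freely, but must deliver every message in the end. A general's
history is the sequence of messages that he has received. He sends a set of
messages at the start, and another upon each receipt.

A {\em protocol} specifies what each general sends, as a computable function of
his history. It is {\em finite-state} if this function is computed by a
deterministic finite automaton that reads the history as it grows, one set of
messages per round or one message per receipt. The {\em system} $R$ consists of
all runs of the protocol that the messenger allows. A {\em point} is a pair
$(r,t)$ with $r\in R$. A {\em fact} $\phi$ is a decidable property of the pair of
current histories, and it is {\em stable} if it stays true once it is true. We use
the complete-history interpretation: $K_i\psi$ holds at a point if $\psi$ holds at
all points where general $i$ has the same history. Histories are tagged with their
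owner and coded by natural numbers. If a history occurs in a run, then so do its
prefixes.

We call a messenger {\em compact} if he is clocked and $D$ is finite or contains
$\infty$. All other messengers, including the clockless one, are {\em noncompact}.

\section{A hierarchy of eventual knowledge}

As in \cite{HM}, $\Ed\psi$ holds at $(r,t)$ if each general knows $\psi$ at some
time in $r$, and $\Cd\phi$ is the greatest fixed point of
$X\equiv\Ed(\phi\wedge X)$. The truth of these formulas does not depend on $t$, so
we treat them as sets of runs. The {\em levels} of eventual knowledge of $\phi$
are
\[
X_0=R,\qquad X_{\alpha+1}=\Ed(\phi\wedge X_\alpha),\qquad
X_\lambda=\bigcap_{\alpha<\lambda}X_\alpha\quad(\lambda\mbox{ a limit}).
\]
They decrease to $X_\infty=\Cd\phi$. The {\em depth} of $\phi$ in $R$ is the least
$\alpha$ with $X_\alpha=X_\infty$. All levels up to the depth are distinct.

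Write $Y_\alpha=R\setminus X_\alpha$. Let $N_\alpha$ be the set of histories that
occur at a point where $\phi$ fails or in a run of $Y_\alpha$. These are the
histories whose owner does not know $\phi\wedge X_\alpha$. By definition,
\begin{equation}\label{step}
r\in Y_{\alpha+1}\quad\mbox{iff}\quad
\mbox{for some general, all his histories in $r$ lie in $N_\alpha$.}
\end{equation}

A {\em plan} is a set $U$ of histories. Under $U$, a general attacks when his
history first belongs to $U$; this has no effect on the messages sent. The plan is
{\em safe} if $\phi$ holds at every point where some general's history is in $U$,
and in every run either both generals attack or neither does. The following is a
form of the known correspondence between $\Cd$ and eventual coordination
\cite[Section~11.6]{FHMV}.

\begin{proposition}\label{plans}
The complement of $N_\infty$ is the largest safe plan.
\end{proposition}

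\begin{proof}
A safe plan $U$ is disjoint from $N_0$. Suppose it is disjoint from $N_\alpha$. By
(\ref{step}), in each run of $Y_{\alpha+1}$ some general never attacks. Then
neither does, so $U$ is disjoint from $N_{\alpha+1}$. Limit stages are unions, so
$U$ is disjoint from $N_\infty$. Conversely, use the complement of $N_\infty$ as a
plan. It avoids $N_0$. If one general never attacks in $r$, then $r\in Y_\infty$
by (\ref{step}). All histories in $r$ then lie in $N_\infty$, and the other
general does not attack either.
\end{proof}

We need some terminology from the theory of inductive definitions. A monotone
operator $\Phi$ on subsets of $\N$ has {\em stages} $I_0=\emptyset$ and
$I_{\alpha+1}=\Phi(I_\alpha)$, with unions at limits. Its {\em closure ordinal} is
the least $\alpha$ for which $I_\alpha$ is the least fixed point $I_\infty$. The
operator is arithmetical, or $\Sigma^1_1$, if the relation $e\in\Phi(S)$ is so,
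without parameters. Let $\sg$ be the supremum of the closure ordinals of monotone
$\Sigma^1_1$ operators. A set is {\em $\Sigma^1_1$-inductive} if it is many-one
reducible to the least fixed point of such an operator. To each messenger we
attach an ordinal $\kappa$ and a class $\cC$ of subsets of $\N$:
\[
(\kappa,\cC)=
\begin{cases}
(\ck,\ \Pi^1_1)&\mbox{if he is compact,}\\
(\sg,\ \Sigma^1_1\mbox{-inductive})&\mbox{if he is noncompact.}
\end{cases}
\]
We use three classical results. Here $L_\kappa$ is the $\kappa$th level of the
constructible hierarchy.
\begin{itemize}
\item[F1.] A monotone arithmetical operator has closure ordinal at most $\ck$, and
its least fixed point is $\Pi^1_1$ \cite{Spe}.
\item[F2.] In both cases $\kappa$ is admissible, and in particular a limit. The
class $\cC$ consists of the subsets of $\N$ that are $\Sigma_1$-definable over
$L_\kappa$, and it is not closed under complement (see \cite{Sac} for $\ck$, and
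\cite{Gri,RA} for $\sg$).
\item[F3.] The subsets of $\N$ in $L_{\ck}$ are the hyperarithmetical sets
\cite{Sac}. The ordinal $\sg$ is the least $\Sigma^1_1$-reflecting ordinal
\cite{Gri,RA}. It is a limit of admissible ordinals, so any set that is $\Pi^1_1$
in a subset of $\N$ belonging to $L_{\sg}$ is itself in $L_{\sg}$.
\end{itemize}

\begin{proposition}\label{upper}
For every messenger, protocol and fact as in Section~3, the depth is at most
$\kappa+1$, and $N_\infty\in\cC$.
\end{proposition}

\begin{proof}
Let $\Psi(N)$ consist of $N_0$ together with the histories that occur in a run in
which all histories of some general lie in $N$. This operator is monotone, and
$\Psi(\emptyset)=N_0$. By (\ref{step}), $N_{\alpha+1}=\Psi(N_\alpha)$. Thus
$N_\alpha$ is stage $1+\alpha$ of $\Psi$. Being a run is an arithmetical property
of a sequence of deliveries, so $\Psi$ is $\Sigma^1_1$.

If the messenger is compact, then $\Psi$ is arithmetical. Indeed, the finite
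beginnings of runs form a tree whose levels are finite and can be computed. Every
infinite branch is a run: a message that remains undelivered along the branch
shows that $D$ is not a finite subset of $\N$, so that $\infty\in D$. By
K\"onig's lemma, we can therefore replace ``there is a run'' in the definition of
$\Psi$ by ``there are arbitrarily long beginnings of runs''.

By F1 in the compact case, and by definition in the other, $N_\kappa=N_\infty$
and this set is in $\cC$. Now (\ref{step}) gives $Y_{\kappa+1}=Y_\infty$.
\end{proof}

Our main result is that neither part of this proposition can be improved, even for
finite automata.

\begin{theorem}\label{main}
For every messenger as in Section~3 there are a finite-state protocol and a stable
fact $\phi$, determined by the state of $A$, such that the depth of $\phi$ is
exactly $\kappa+1$ and $N_\infty$ is $\cC$-complete under many-one reductions.
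\end{theorem}

In this one system, then, deciding whether a given history gives its owner
knowledge of $\phi\wedge\Cd\phi$ is $\Sigma^1_1$-complete if the messenger is
compact. It is complete for the complements of $\Sigma^1_1$-inductive sets if he
is not. The next three sections prove the theorem.

\section{Hiding an automaton in the messenger}

We first show that the generals can arrange to observe any pair of words from a
given finite-state relation, with neither learning more about the other's word
than his own word implies.

Let $\Sigma$ be a finite alphabet in which some letters are called {\em live}. If
the messenger is compact, we require all letters to be live. Let
$P\subseteq\Sigma^\omega\times\Sigma^\omega$ be nonempty, topologically closed and
$\omega$-regular. In the protocol below, each general {\em records} letters of
$\Sigma$ one at a time, and may {\em halt}. Both are determined by his history. A
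run is {\em faithful} if neither general ever halts. Given infinite sets
$J_0,J_1,\ldots\subseteq\N$, we call a word {\em schedulable} if, for each $m$, it
has live letters at infinitely many positions in $J_m$.

\begin{proposition}\label{sim}
For every messenger there are a finite-state protocol and infinite sets $J_m$ with
the following properties.
\begin{itemize}
\item[S1.] In a run that is not faithful, each general eventually knows that $A$
has halted.
\item[S2.] In a faithful run, $A$ and $B$ record infinite words $x$ and $y$, where
$(x,y)\in P$ and $x$ has infinitely many live letters. We say that the run
{\em carries} $(x,y)$.
\item[S3.] At any point where $B$ has recorded $n$ letters, $A$ has recorded at
least $n$, and their first $n$ letters form a prefix of a pair in $P$.
\item[S4.] If $(x,y)\in P$ and $x$ is schedulable, then some faithful run carries
$(x,y)$. Suppose also that $r$ is a faithful run in which the first $n$ letters
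recorded by general $i$ agree with his component of $(x,y)$. Then the run carrying
$(x,y)$ can be chosen to contain the history that $i$ has in $r$ on recording his
$n$th letter.
\end{itemize}
\end{proposition}

The protocol uses loss or delay as a source of oblivious transfer, as in
\cite{Rab,PP}, and splits the state of an automaton into additive shares, as in
\cite{GMW}. No probabilities are involved.

\medskip
\begin{proof}
Take a B\"uchi automaton for $P$ with one initial state, and delete the states
from which nothing is accepted. Since $P$ is closed, it is the set of labels of
all infinite paths from the initial state. Every state has an outgoing transition.
Identify the set $Q$ of states with a cyclic group, with initial state $0$, and
let $\Delta\subseteq Q\times\Sigma\times\Sigma\times Q$ be the set of transitions.
We use two disjoint {\em menus} of messages, $M_1=\Sigma\times Q$ and
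$M_2=Q\times\Sigma\times Q$. Here we treat a clocked messenger; the clockless one
is treated in Appendix~B.

{\em Offers.} Let $d_0<d_1$ be the two least elements of $D$. An {\em offer} of a
subset $M'$ of a menu $M$ takes a fixed number of rounds, which we count from $0$.
If $d_1<\infty$, it occupies rounds $0,\ldots,d_1$. The sender sends $M'$ in round
$0$ and $M\setminus M'$ in round $d_1-d_0$. The receiver {\em accepts} $\mu$ if
the menu messages that he gets are exactly $\mu$ in round $d_0$ and
$M\setminus\{\mu\}$ in round $d_1$. If $d_1=\infty$, the offer occupies rounds
$0,\ldots,d_0$. The sender sends only $M'$, in round $0$, and the receiver accepts
$\mu$ if it is the only menu message that he gets.

No message of an accepted offer arrives after the offer ends. If all earlier
offers were accepted, then only a member of $M'$ can be accepted, because the
other messages cannot arrive by round $d_0$. Conversely, the messenger can make
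the receiver accept any $\mu\in M'$: he gives delay $d_1$ to
$M'\setminus\{\mu\}$ and delay $d_0$ to everything else. What the receiver then
sees depends only on $\mu$, and the sender sees nothing of it.

{\em The protocol.} The generals hold shares $a,b\in Q$, initially $0$. Time is
divided into blocks $0,1,\ldots$ of a fixed length $\ell$, each consisting of two
offers. First $B$ offers all of $M_1$, and $A$ accepts some pair $(\xi,a')$. Then
$A$ offers
\begin{equation}\label{offer}
M'=\{(c,\zeta,b')\in M_2:\ (a+c,\ \xi,\ \zeta,\ a'+b')\in\Delta\},
\end{equation}
and $B$ accepts some triple $(c,\zeta,b')$. A general who accepts nothing halts at
the end of the offer, and $B$ also halts if $c\ne b$. A general who has halted
does nothing further. At the end of the block, $A$ records $\xi$ and takes $a'$ as
his share, and $B$ records $\zeta$ and takes $b'$ as his.

If the messenger is compact, this is the whole protocol, and we put $J_m=\N$.
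Otherwise, $B$ also sends a message {\em tick} in the first round of each block.
If a tick arrives during a block and the letter that $A$ records at its end is not
live, then $A$ halts just after recording it. In this case we put
$J_m=\{m+\lfloor d/\ell\rfloor:d\in D\}$, the set of blocks in which the tick of
block $m$ can arrive.

{\em Verification.} Suppose one general halts while the other has not. All offers
that he has made were accepted, so no further menu message from him arrives. The
other general therefore halts within $\ell$ rounds. So $A$ knows that he has
halted as soon as he does, and $B$ knows it $\ell$ rounds after halting himself.
This is S1.

In each block for which $B$ records a letter, the sum $a+b$ follows a transition
labelled by the two recorded letters. This gives S3, and also the claim
$(x,y)\in P$ in S2. If the messenger is noncompact, then every tick arrives, and
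so in a faithful run ticks arrive in infinitely many blocks. Hence $x$ has
infinitely many live letters.

For S4, let $c_0=0,c_1,\ldots$ be a path labelled $(x,y)$. Choose shares with
$a_k+b_k=c_k$ and $a_0=b_0=0$, giving general $i$ the same shares as in $r$ for
$k\le n$. This is possible because the other general's shares are unconstrained.
In block $k$, make $A$ accept $(x_k,a_{k+1})$ and make $B$ accept
$(b_k,y_k,b_{k+1})$. This triple belongs to the set (\ref{offer}). If $i=A$, let
the ticks that arrive during the first $n$ blocks of $r$ keep their delays. Let
every other tick arrive in a block $k\ge n$ with $x_k$ live, which is possible
because $x$ is schedulable. The resulting run is faithful and carries $(x,y)$.
During the first $n$ blocks, general $i$ receives just what he receives in $r$.
When no run $r$ is given, use the same construction with $n=0$.
\end{proof}

\section{Words that perform an induction}

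We now choose the relation $P$. Put $\Omega=\{0\}$ if the messenger is compact,
and $\Omega=\N$ if he is not. Call an operator {\em normal} if it has the form
\[
\Phi(S)=\{e:\ \exists f\in\Omega^\omega\ \forall k\ \ p(e,f|k)\subseteq S\},
\]
where $f|k$ is the prefix of length $k$, and $p$ computes a finite set from a
number and a finite sequence. The following routine lemma is proved in Appendix~A.

\begin{lemma}\label{normal}
There is a normal operator whose closure ordinal is at least $\kappa$ and whose
least fixed point is $\cC$-hard.
\end{lemma}

Fix such an operator $\Phi$, with stages $I_\alpha$. Let $F_s$ be the finite set
whose characteristic vector is the binary expansion of $s$, so that
$F_0=\emptyset$. Using a pairing function, regard a sequence $f$ as a family of
sequences $f_e(j)=f(\langle e,j\rangle)$. For a finite sequence $\tau$, define
$g(s,\tau)$ by letting $F_{g(s,\tau)}$ be the union of the sets $p(e,\tau_e|k)$
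over all $e\in F_s$ and all $k$ for which $\tau$ determines $\tau_e|k$. Then $g$
is computable, $F_{g(s,\tau)}$ grows as $\tau$ is extended, and
\begin{equation}\label{g}
F_s\subseteq\Phi(S)\quad\mbox{iff}\quad
\exists f\in\Omega^\omega\ \forall k\ \ F_{g(s,f|k)}\subseteq S.
\end{equation}

Let $\Lambda=\{1\}$ in the compact case, and $\Lambda=\{0,1,*\}$ otherwise. A word
$w$ over $\Lambda$ {\em spells} the sequence $\tau(w)$ that lists the number of
$0$'s before its first $1$, between its first and second $1$'s, and so on. The
letter $*$ is padding. An infinite word with infinitely many $1$'s spells a member
of $\Omega^\omega$.

Take a deterministic Turing machine with a one-way infinite tape and blank symbol
$\bl$ that handles two kinds of {\em inputs}. On input $\un^s\#w$, with
$w\in\Lambda^*$, it outputs $g(s,\tau(w))$. On input $\lst w$, with
$w\in\{+,-\}^*$, it outputs the $s$ for which $F_s=\{e:w_e=+\}$. We write
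configurations as infinite words, with the state placed before the scanned cell.
By standard programming we can arrange the following.
\begin{itemize}
\item In its initial state $q_0$, the machine moves right over nonblank cells
without changing them. It leaves $q_0$ on meeting a blank, and no other transition
enters $q_0$.
\item Its final state $q_H$ has no transitions. A computation with output $s$ ends
in the configuration $h_s=q_H\un^s\bl^\omega$, which we call a {\em hub}.
\item In every configuration of a computation on an input, each $\bl$ is followed
by $\bl$.
\end{itemize}

Let $\Sigma$ consist of the tape symbols and the states. All letters other than
$0$ and $*$ are live; in the compact case these two letters are not used. Let
$\mathcal T$ consist of the words $u\bl^\omega$ with $u$ an input, the words
$\un^s\#z$ with $z\in\Lambda^\omega$, the words $\lst z$ with
$z\in\{+,-\}^\omega$, and the word $\un^\omega$. Let $W$ be the set of words in
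$\Sigma^\omega$ such that
\begin{itemize}
\item at most one state occurs,
\item each $\bl$ is followed by $\bl$, and
\item if $q_0$ occurs, then deleting it leaves a word in $\mathcal T$, called the
{\em tape}.
\end{itemize}
The sets $\mathcal T$ and $W$ are closed and $\omega$-regular, and computations on
inputs stay in $W$. We let $P$ consist of the pairs $(x,y)\in W\times W$ of the
following three kinds:
\begin{enumerate}
\item $x=y$;
\item $y$ follows from $x$ by one step of the machine;
\item $(x,y)=(q_0\un^s\#z,\ h_s)$ with $z\in\Lambda^\omega$, or
$(x,y)=(q_0\un^\omega,\ q_H\un^\omega)$.
\end{enumerate}
Each kind is recognized by an automaton that reads $x$ and $y$ together. The pairs
of the first and third kinds form closed sets. A limit of pairs of the second kind
is of the second kind if the position of the head stays bounded along a
subsequence, and of the first kind otherwise. So $P$ is closed and
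$\omega$-regular.

Next we give each $v\in W$ a {\em label} $\lab(v)\subseteq\N$. Call $v$
{\em finite} if it contains $\bl$. Such a word is an isolated point of $W$. Its
label is $F_s$ if zero or more steps of the machine lead from it to $h_s$ within
$W$, and $\emptyset$ if they lead to no hub. A word that contains $q_0$ and has
tape $\un^s\#z$, with $z\in\Lambda^\omega$, is a {\em test ray}, and its label is
$F_s$. A word that contains $q_0$ and has tape $\lst z$, with
$z\in\{+,-\}^\omega$, is a {\em list ray}, and its label is $\{e:z_e=+\}$. All
other words have label $\emptyset$.

The first way in which doubt spreads preserves labels, and the second applies
$\Phi$ to them at most once.

\begin{lemma}\label{labels}
\begin{itemize}
\item[(a)] If $(x,y)\in P$, then $\lab(x)=\lab(y)$. If moreover $y$ is a test ray,
then $x$ is a test ray with the same tape.
\item[(b)] Let $v\in W$ be a limit of words in $W$ whose labels are contained in
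$S$. If $v$ is a test ray, assume that it contains infinitely many $1$'s. Then
$\lab(v)\subseteq S\cup\Phi(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Only pairs of the second kind need comment. A step changes finitely many
letters, so $x$ is finite iff $y$ is. If both are finite, they have the same label
because the machine is deterministic and hubs have no successors. If neither is
finite, then $x$ contains $q_0$ iff $y$ does, and in that case they have the same
tape. If neither contains $q_0$, both labels are empty.

(b) The claim is immediate if $v$ is finite, and hence isolated, or if its label
is empty. Suppose $v$ is a list ray and $e\in\lab(v)$. Every word of $W$ close
enough to $v$ is a list ray with $z_e=+$, or a configuration in the computation on
an input $\lst w$ with $w_e=+$. Its label contains $e$, so $e\in S$.

Finally, suppose $v$ is a test ray with tape $\un^s\#z$, where $z$ spells $f$. Fix
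$k$. Every word of $W$ close enough to $v$ is either a test ray with label $F_s$,
or a configuration in the computation on an input $\un^s\#w$ for which $\tau(w)$
extends $f|k$. In the latter case its label contains $F_{g(s,f|k)}$. Hence either
$F_s\subseteq S$, or $F_{g(s,f|k)}\subseteq S$ for all $k$. The second alternative
gives $F_s\subseteq\Phi(S)$ by (\ref{g}).
\end{proof}

\section{Attaining the bound}

Let the generals follow the protocol of Proposition~\ref{sim} for this relation
$P$. Let $\phi$ be the fact
\begin{quote}
``$A$ has halted, or he has recorded at least two letters and the first two are
not $q_H\bl$.''
\end{quote}
This fact is stable, and $A$'s automaton can keep track of it. Note that $h_0$ is
the only word of $W$ that begins with $q_H\bl$. By S2 and Lemma~\ref{labels}(a),
the two words recorded in a faithful run $r$ have the same label, which we denote
by $\lab(r)$.

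We first show that doubt spreads no faster than the induction proceeds.

\begin{lemma}\label{slow}
If $r\in Y_\alpha$, then $r$ is faithful and $\lab(r)\subseteq I_\alpha$.
\end{lemma}

\begin{proof}
If all unfaithful runs are in $X_\alpha$, then a general who knows that $A$ has
halted knows $\phi\wedge X_\alpha$. By S1 and induction, unfaithful runs therefore
belong to every $X_\alpha$.

We prove the claim about labels by induction on $\alpha$. Only the successor step
needs an argument. Let $r\in Y_{\alpha+1}$. By (\ref{step}), all histories of some
general $i$ in $r$ lie in $N_\alpha$. Let $v$ be the word that he records, and fix
$n\ge2$. We find a word of $W$ that shares its first $n$ letters with $v$ and has
a label contained in $I_\alpha$.

Consider $i$'s history on recording his $n$th letter. If it occurs in a run of
$Y_\alpha$, then the word that $i$ records in that run will do, by the induction
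hypothesis. Otherwise it occurs at a point where $\phi$ fails. If $i=A$, then $v$
begins with $q_H\bl$, so $v=h_0$, and $v$ itself will do. If $i=B$, then S3 shows
that at this point $A$ has recorded at least two letters, which must be $q_H\bl$.
It also provides a pair $(h_0,y)\in P$ in which $y$ shares $n$ letters with $v$.
By Lemma~\ref{labels}(a), $\lab(y)=\emptyset$.

Thus $v$ is a limit of words whose labels are contained in $I_\alpha$. If $v$ is a
test ray, then $A$'s word in $r$ is a test ray with the same tape, and by S2 that
tape contains infinitely many $1$'s. Lemma~\ref{labels}(b) now gives
$\lab(r)\subseteq I_\alpha\cup\Phi(I_\alpha)=I_{\alpha+1}$.
\end{proof}

On the other hand, doubt does follow the induction to its end. Call a word of $W$
{\em blocked} if it is schedulable and every faithful run in which either general
records it belongs to $Y_\infty$. Finite words and list rays are schedulable,
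since all but finitely many of their letters are live. For $Z\subseteq\N$, let
$v_Z$ be the list ray that begins with $q_0$ and has label $Z$.

\begin{lemma}\label{reach}
If $F_s\subseteq I_\infty$, then $h_s$ is blocked. If $Z\subseteq I_\infty$, then
$v_Z$ is blocked.
\end{lemma}

\begin{proof}
By (\ref{step}), a faithful run belongs to $Y_\infty$ if, for some general and
every $n$, his history on recording his $n$th letter occurs in a run of
$Y_\infty$. Combining this with S4 gives three rules.
\begin{itemize}
\item[(i)] {\em If $v\in W$ is schedulable and all runs carrying $(v,v)$ are in
$Y_\infty$, then $v$ is blocked.} Indeed, apply S4 to the pair $(v,v)$ and any
faithful run in which one of the generals records $v$.
\item[(ii)] {\em If $(x,y)\in P$, both words are schedulable, and one is blocked,
then so is the other.} Indeed, all runs carrying $(x,y)$ are in $Y_\infty$. By S4,
so are all faithful runs in which $A$ records $x$ or $B$ records $y$. These
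include the runs carrying $(x,x)$ and $(y,y)$, so (i) applies.
\item[(iii)] {\em A schedulable limit $v$ of blocked words is blocked.} Indeed,
given a faithful run in which a general records $v$, and given $n$, apply S4 to
$(v',v')$, where $v'$ is blocked and shares $n$ letters with $v$.
\end{itemize}
By (ii), the initial configuration on an input is blocked whenever the hub in
which its computation ends is blocked.

We show by induction on $\alpha$ that $F_s\subseteq I_\alpha$ implies that $h_s$
is blocked. For $\alpha=0$ we have $s=0$. In a run carrying $(h_0,h_0)$ the fact
$\phi$ never holds, so the run is in $Y_1$, and (i) applies. The limit case
follows because $F_s$ is finite.

Suppose $F_s\subseteq I_{\alpha+1}$, and choose $f$ as in (\ref{g}) for
$S=I_\alpha$. Choose $z\in\Lambda^\omega$ that spells $f$ and makes
$q_0\un^s\#z$ schedulable. In the compact case, take $z=1^\omega$. Otherwise,
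insert $*$'s so that the positions of the $1$'s meet each $J_m$ infinitely often.
For each prefix $w$ of $z$, the computation from $q_0\un^s\#w\bl^\omega$ ends in
the hub $h_{g(s,\tau(w))}$, and $F_{g(s,\tau(w))}\subseteq I_\alpha$. These hubs
are blocked by the induction hypothesis, and hence so are the initial
configurations. By (iii), their limit $q_0\un^s\#z$ is blocked. Since
$(q_0\un^s\#z,h_s)\in P$, rule (ii) shows that $h_s$ is blocked.

Finally, let $Z\subseteq I_\infty$. The word $v_Z$ is a limit of initial
configurations $q_0\lst w\bl^\omega$ whose computations end in hubs $h_s$ with
$F_s\subseteq Z$. These configurations are blocked, so (iii) applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $Z=I_\infty$, and use S4 to choose a run $r$ carrying $(v_Z,v_Z)$. By
Lemma~\ref{reach}, $r\in Y_\infty$. For $\alpha<\kappa$ we have
$I_\infty\not\subseteq I_\alpha$, so $r\in X_\alpha$ by Lemma~\ref{slow}. Since
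$\kappa$ is a limit, $r\in X_\kappa\setminus X_\infty$. The depth is therefore
greater than $\kappa$, and by Proposition~\ref{upper} it equals $\kappa+1$.

It remains to reduce $I_\infty$ to $N_\infty$. Given $e$, put $s=2^e$, so that
$F_s=\{e\}$. We can compute an ultimately periodic path of the automaton labelled
$(h_s,h_s)$. Following the proof of S4, we can then compute a run that carries
this pair; every letter is live, so the ticks need no special scheduling. Let
$\eta_e$ be $A$'s history in this run on recording the first $\bl$ of $h_s$.

If $e\in I_\infty$, then the run is in $Y_\infty$ by Lemma~\ref{reach}, and so
$\eta_e\in N_\infty$. Conversely, suppose $\eta_e\in N_\infty$. The fact $\phi$
holds wherever $A$ has this history, so $\eta_e$ occurs in a run of $Y_\infty$. By
Lemma~\ref{slow}, that run is faithful and its label is contained in $I_\infty$.
The word that $A$ records in it begins with $q_H\un^s\bl$, so it is $h_s$, and
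hence $e\in I_\infty$. Lemma~\ref{normal} and Proposition~\ref{upper} complete the
proof.
\end{proof}

\section{Coordinated attack without an algorithm}

Suppose the generals are told that $A$ must have attacked by the time his history
is $\eta$, and that they must act safely. If the messenger is clocked and the
attack has to be simultaneous, then the best rule is to attack when $\phi$ becomes
common knowledge. This rule is computable, because at time $t$ the generals need
only examine the finitely many beginnings of runs of length $t$. When they are
allowed to attack at different times, more such orders can be obeyed. Some of them
cannot be obeyed by any algorithm.

\begin{theorem}\label{noalg}
For every messenger as in Section~3, in the system of Theorem~\ref{main} there is
a history $\eta$ of $A$ that belongs to some safe plan, but to no safe plan in
$L_\kappa$. In particular, it belongs to no hyperarithmetical safe plan. If the
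messenger is noncompact, it does not even belong to a safe plan that is computable
from a finite iterate of the hyperjump.
\end{theorem}

\begin{proof}
Safety quantifies universally over runs, so it is a $\Pi^1_1$ property of $U$. It
is therefore equivalent to the well-foundedness of a tree computable from $U$.
Since $\kappa$ is admissible, for $U\in L_\kappa$ this tree is well-founded iff
$L_\kappa$ contains an ordinal-valued rank function for it. Hence the set
\[
G=\{e:\ \eta_e\mbox{ belongs to a safe plan in }L_\kappa\}
\]
is $\Sigma_1$-definable over $L_\kappa$, and $G\in\cC$ by F2. By
Proposition~\ref{plans} and the proof of Theorem~\ref{main}, $\eta_e$ belongs to
some safe plan iff $e\notin I_\infty$. So $G$ is contained in the complement of
$I_\infty$. If the two were equal, then $\cC$ would be closed under complement,
since $I_\infty$ is $\cC$-hard. This contradicts F2. Take $\eta=\eta_e$ for some
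$e$ outside both $I_\infty$ and $G$. The last two claims follow from F3.
\end{proof}

Note that $\eta$ is a single finite history, and that a plan containing it is free
to refrain from attacking elsewhere. The difficulty comes entirely from the other
attacks to which this one commits the generals.

We can also conclude that, over a noncompact messenger, eventual common knowledge
cannot be rebuilt from the stronger variants of common knowledge and temporal
operators. Recall from \cite{HM} that $E^\epsilon\psi$ holds at $(r,t)$ if there
is an interval of length $\epsilon$ containing $t$ during which each general knows
$\psi$ at some time, and that $C^\epsilon\psi$ is the greatest fixed point of
$X\equiv E^\epsilon(\psi\wedge X)$. Common knowledge is the case $\epsilon=0$.

\begin{corollary}
Let the messenger be noncompact. In the system of Theorem~\ref{main}, $\Cd\phi$ is
not equivalent to any formula built from decidable facts by Boolean connectives,
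the temporal operators ``next'', ``until'', ``previous'' and ``since'', and the
operators $K_A$, $K_B$ and $C^\epsilon$ for $\epsilon\in\N$.
\end{corollary}

\begin{proof}
We claim that the truth of each such formula $\psi$ at $(r,t)$ is arithmetical in
$r$, $t$ and a fixed subset of $\N$ belonging to $L_{\sg}$. Boolean and temporal
operators preserve this property. If $\psi$ has it, then the set of histories at
which $K_i\psi$ holds is $\Pi^1_1$ in a member of $L_{\sg}$. By F3 this set is in
$L_{\sg}$, so $K_i\psi$ has the property too.

In discrete time, $C^\epsilon\psi$ is the conjunction of its finite approximations
$\psi_0={\it true}$ and $\psi_{k+1}=E^\epsilon(\psi\wedge\psi_k)$
\cite[Appendix~A]{HM}. Let $H_k$ be the set of histories whose owner knows
$\psi\wedge\psi_k$. We have just seen that $H_0\in L_{\sg}$. The truth of
$\psi_{k+1}$ at $(r,t)$ is computable from $H_k$ and the beginning of $r$ up to
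time $t+\epsilon$. Knowledge distributes over conjunction, so $H_{k+1}$ is
arithmetical in $H_0$ and $H_k$, by a formula that does not depend on $k$. The
sequence $(H_k)$ is thus hyperarithmetical in $H_0$ and lies in $L_{\sg}$. This
proves the claim.

If $\Cd\phi$ were equivalent to such a formula, then the set of histories whose
owner knows $\phi\wedge\Cd\phi$ would belong to $L_{\sg}$. This set is the largest
safe plan, which contradicts Theorem~\ref{noalg}.
\end{proof}

\section{Conclusions}

We have determined how far the approximations to eventual common knowledge can run
between two processors. The maximum is the same for finite automata as for
arbitrary computable protocols. Among the clocked messengers it depends on one
feature, namely whether the set of delays is closed in $\N\cup\{\infty\}$. When it
is not, the promise of eventual delivery lets the messenger choose an entire
sequence of natural numbers, and this is what raises $\ck$ to $\sg$.

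These results concern knowledge in a given protocol. They do not say that it is
hard to design a protocol that attains eventual common knowledge. If delivery is
guaranteed, $\phi$ is stable, and each general announces the moment at which he
first knows $\phi$, then $X_1=X_2$, because in a run of $X_1$ each general will
hear the other's announcement. Our generals, in contrast, keep secrets from one
another forever. It would be useful to have conditions on protocols, weaker than
such prompt disclosure, under which $\Cd$ is computable.

Our protocols also halt at the slightest irregularity. We do not know what remains
of the hierarchy if delays are random and the generals need only coordinate with
probability one. Nor have we determined which ordinals below the maxima are depths
of finite-state protocols.

\section*{Appendix A}

Here we prove Lemma~\ref{normal}.

In the compact case, let $(T_c)$ be an effective list of the primitive recursive
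trees on $\N$. Regard each $e$ as a pair $(c,\rho)$, where $\rho$ is a finite
sequence. Put $p((c,\rho),0^k)=\{(c,\rho k)\}$ if $\rho k\in T_c$, and let it be
empty otherwise. Then $(c,\rho)\in\Phi(S)$ iff all children of $\rho$ in $T_c$,
paired with $c$, belong to $S$. The root of $T_c$ belongs to $I_\infty$ iff $T_c$
is well-founded, and it is then absent from $I_\alpha$ for all $\alpha$ below the
rank of $T_c$. Well-foundedness of these trees is $\Pi^1_1$-complete, and their
ranks are unbounded in $\ck$ \cite{Sac}.

In the noncompact case, let $V(c,j,S)$ be a $\Sigma^1_1$ relation that is
universal for $\Sigma^1_1$ relations in $(j,S)$, and put
\[
\Theta(S)=\{\langle c,j\rangle:\ \exists S'\subseteq
\{j':\langle c,j'\rangle\in S\}\ \ V(c,j,S')\}.
\]
This is a monotone $\Sigma^1_1$ operator. If $c$ is an index of a monotone
operator, then $\Theta$ acts as that operator on column $c$. So $\Theta$ has
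closure ordinal $\sg$, and its least fixed point is $\cC$-complete.

By Kleene's normal form theorem, there is a decidable predicate $T$ such that
$e\in\Theta(S')$ iff $\exists u\in\N^\omega\,\forall k\ T(e,\chi|k,u|k)$, where
$\chi$ is the characteristic function of $S'$. Read $f\in\N^\omega$, coordinate by
coordinate, as a pair $(\chi,u)\in\{0,1\}^\omega\times\N^\omega$, and define
\[
p(e,f|k)=
\begin{cases}
\{j<k:\chi(j)=1\}&\mbox{if }T(e,\chi|k,u|k),\\
\{e\}&\mbox{otherwise.}
\end{cases}
\]
The resulting normal operator satisfies
$\Theta(S)\subseteq\Phi(S)\subseteq\Theta(S)\cup S$. For the first inclusion, take
$\chi$ to be the characteristic function of $S$. For the second, let $f$ witness
$e\in\Phi(S)$. If $T$ fails for some $k$, then $e\in S$. Otherwise $\chi$
describes a set $S'\subseteq S$ with $e\in\Theta(S')\subseteq\Theta(S)$. Every
stage $S$ of $\Theta$ satisfies $S\subseteq\Theta(S)$, so by induction $\Phi$ and
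$\Theta$ have the same stages.\hfill$\blacksquare$

\section*{Appendix B}

Here we prove Proposition~\ref{sim} for the clockless messenger. The order of
delivery takes the place of its timing. We keep the automaton, the menus and the
shares of Section~5, and put $J_m=\N$. Each block now proceeds as follows.
\begin{enumerate}
\item $B$ sends all of $M_1$ and a tick.
\item $A$ waits for all of $M_1$, and lets $(\xi,a')$ be the member that arrived
first. He sends the set $M'$ of (\ref{offer}), or halts if it is empty.
\item $B$ lets $(c,\zeta,b')$ be the first member of $M_2$ to arrive in this
block. He halts if $c\ne b$, and otherwise sends {\em ack}.
\item On receiving {\em ack}, $A$ halts if $\xi$ is not live and a tick has
reached him since the previous {\em ack} (or since the start, in block $0$).
Otherwise he records $\xi$, takes $a'$ as his share, and sends $M_2\setminus M'$
and the message {\em end}.
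\item When $B$ has received all of $M_2$ and {\em end}, he records $\zeta$, takes
$b'$ as his share, and starts the next block.
\end{enumerate}
A general also halts on receiving the message {\em halt}. Whenever a general
halts, he sends {\em halt} once and then does nothing more. The protocol is
finite-state.

If either general halts, then both do, and $B$ eventually receives $A$'s
{\em halt}. This gives S1. When a block starts, all earlier messages other than
ticks have been delivered. The triple chosen in step~3 arrives before {\em ack} is
sent, so it belongs to $M'$. Moreover, $B$ records his letter only after $A$ has
recorded his. Thus S3 follows as in Section~5. If nobody halts, then every block
is completed, since every message arrives. Infinitely many ticks then reach $A$,
only finitely many of them between consecutive {\em ack}'s, so he records
infinitely many live letters. This gives S2.

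For S4, choose the path and the shares $a_k,b_k$ as in Section~5, and build the
run block by block. In block $k$, deliver $M_1$ with $(x_k,a_{k+1})$ first. Then
deliver $(b_k,y_k,b_{k+1})$, then {\em ack}, and then the rest of $M_2$ and
{\em end}.

If $i=B$, then in each of the first $n$ blocks deliver these last messages in the
order in which $B$ receives them in $r$. If $i=A$, then in each of the first $n$
blocks deliver $M_1$ and ticks in the order in which $A$ receives them in $r$
before the {\em ack} of that block. Enough ticks are available: in $r$, at most
$k+1$ ticks are sent before $A$ receives the {\em ack} of block $k$, and in the
new run $k+1$ have been sent when block $k$ starts. Finally, in each block
$k\ge n$ with $x_k$ live, deliver all ticks still in transit just before
{\em ack}. There are infinitely many such blocks, so every message is delivered.
The run is faithful, carries $(x,y)$, and contains the required history of
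general~$i$.\hfill$\blacksquare$

\begin{thebibliography}{FHMV95}

\bibitem[Bar88]{Bar}
J.~Barwise. Three views of common knowledge. In {\em Proc.\ 2nd Conference on
Theoretical Aspects of Reasoning about Knowledge}, 1988.

\bibitem[BB15]{BB}
D.~Berwanger and M.~van den Bogaard. Consensus game acceptors and iterated
transductions. arXiv:1501.07131, 2015.

\bibitem[BDE13]{BDE}
R.~Bozianu, C.~Dima, and C.~Enea. Model checking an epistemic $\mu$-calculus with
synchronous and perfect recall semantics. In {\em Proc.\ TARK}, 2013.
arXiv:1310.6434.

\bibitem[FHMV95]{FHMV}
R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi. {\em Reasoning about
Knowledge}. MIT Press, 1995.

\bibitem[GMW87]{GMW}
O.~Goldreich, S.~Micali, and A.~Wigderson. How to play any mental game. In
{\em Proc.\ 19th ACM Symposium on Theory of Computing}, 1987.

\bibitem[Gri71]{Gri}
T.~J. Grilliot. Inductive definitions and computability. {\em Transactions of the
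AMS}, 158:309--317, 1971.

\bibitem[Hei99]{Hei}
A.~Heifetz. Iterative and fixed point common belief. {\em Journal of Philosophical
Logic}, 28, 1999.

\bibitem[HM90]{HM}
J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed
environment. {\em Journal of the ACM}, 37(3):549--587, 1990. arXiv:cs/0006009.

\bibitem[Jan07]{Jan}
D.~Janin. On the (high) undecidability of distributed synthesis problems. In
{\em Proc.\ SOFSEM}, 2007.

\bibitem[MS99]{MS}
R.~van der Meyden and N.~V. Shilov. Model checking knowledge and time in systems
with perfect recall. In {\em Proc.\ FSTTCS}, 1999.

\bibitem[Par92]{Par}
R.~Parikh. Finite and infinite dialogues. In {\em Logic from Computer Science}.
Springer, 1992.

\bibitem[PP10]{PP}
P.~Palmieri and O.~Pereira. Building oblivious transfer on channel delays. In
{\em Proc.\ Inscrypt}, 2010.

\bibitem[RA74]{RA}
W.~Richter and P.~Aczel. Inductive definitions and reflecting properties of
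admissible ordinals. In {\em Generalized Recursion Theory}. North-Holland, 1974.

\bibitem[Rab81]{Rab}
M.~O. Rabin. How to exchange secrets by oblivious transfer. Technical Report
TR-81, Harvard University, 1981.

\bibitem[Sac90]{Sac}
G.~E. Sacks. {\em Higher Recursion Theory}. Springer, 1990.

\bibitem[Spe61]{Spe}
C.~Spector. Inductively defined sets of natural numbers. In {\em Infinitistic
Methods}. Pergamon, 1961.

\bibitem[Wes19]{Wes}
L.~Westrick. Topological completely positive entropy is no simpler in
$\mathbb{Z}^2$-SFTs. arXiv:1904.11444, 2019.

\end{thebibliography}

\end{document}
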